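\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\mX}{\mathcal X}
\newcommand{\mF}{\mathcal F}
\newcommand{\mC}{\mathcal C}
\newcommand{\mR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sS}{\mathsf S}

\title{Optimal schemes for the fusion of independent particle filters\\
and their error rates uniformly over time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle filter can be parallelised by running $M$ independent copies with $N$ particles each. Crisan, M\'iguez and R\'ios showed that the average of the copies has a mean square error (MSE) of order $\frac1{MN}+\frac1{N^2}$ at each fixed time, so that it matches a centralised filter when $N\ge M$. Weighting the copies by their likelihood estimates removes the second term, but not uniformly over time. In this paper we determine what can be achieved uniformly over time, under the usual stability conditions and with no communication among the filters. First, weighting each filter by its recent likelihood estimates yields an MSE of order $N^{-1}M^{-N/(N+\gamma)}$ for all $M$ and $N$, where $\gamma$ is a constant. Second, this rate is optimal, up to the value of $\gamma$, among all schemes in which $M$ isolated workers simulate each transition at most $N$ times, whatever the local algorithm and the fusion rule. Such schemes can therefore attain the centralised rate $\frac1{MN}$ if, and only if, $N$ is at least of order $\log M$. Third, this barrier disappears when a minorisation of the transition kernel can be evaluated. In that case we fuse the same bootstrap filters through a renewal equation and obtain an MSE of order $\frac1{MN}$, uniformly over time, for every $M$ and every $N$ above a fixed constant.
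\end{abstract}

\section{Introduction}

Particle filters approximate the posterior distributions of a state-space model by repeatedly sampling, weighting and resampling a set of particles \cite{Gordon93,DelMoral04}. Resampling couples all the particles, which makes it the obstacle to a parallel implementation. Many schemes reduce this coupling without removing it, by exchanging particles among processors, resampling whole groups or restricting the interaction to a graph \cite{Bolic05,Verge15,Whiteley16,Sen19}.

The alternative is to run $M$ independent filters, with $N$ particles each, and combine only their outputs. For the plain average, the main result of Crisan, M\'iguez and R\'ios \cite[Corollary 2]{Crisan14} bounds the mean square error (MSE) at time $t$ by
\begin{equation}\label{eqSource}
C_t\Big(\frac1{MN}+\frac1{N^2}\Big).
\end{equation}
For stable models $C_t$ can be taken independent of $t$. However, the second term is a true bias \cite{Verge15}, and it forces $N$ to be at least of order $M$ if the centralised rate $1/(MN)$ is to be kept. If each filter is weighted by its estimate of the likelihood of all past observations, the bound becomes $C_t/(MN)$ \cite{Whiteley16,Heine17}. The weights then degenerate as $t$ grows, and Heine and Whiteley \cite{Heine17} proved that, for fixed $N$, this estimator does not in general attain an MSE of order $1/M$ uniformly over time. Exactly unbiased estimators are also available \cite{Jacob20,Jasra20}, but their running times are random and unbounded.

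In this paper we keep the budget of each processor fixed and ask for the best time-uniform error. We prove three results.
\begin{itemize}
\item Weighting each bootstrap filter by its last $L$ likelihood factors, for a suitable $L$, gives an MSE of at most $CN^{-1}M^{-N/(N+\gamma)}$ (Theorem \ref{thLag} and Corollary \ref{coLag}). This vanishes as $M\to\infty$ for every fixed $N$, and it is of order $1/(MN)$ once $N\ge\log M$.
\item No scheme with $M$ isolated workers, each simulating every transition at most $N$ times, can guarantee an MSE below $cM^{\gamma_0/N}/(MN)$ (Theorem \ref{thLower}). The workers may use any resampling rule and may return to earlier times, and the fusion centre may see all their samples.
\item If a minorisation of the kernel can be evaluated, as in strongly mixing models with known densities, the term $1/N^2$ can be deleted altogether. A different fusion of the same bootstrap filters has an MSE of at most $C/(MN)$ for all $t$, all $M$ and all $N$ above a constant (Theorem \ref{thRegen}).
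\end{itemize}

Several ingredients come from earlier work. Lagged weights are the classical correction for population bias in diffusion Monte Carlo \cite{Umrigar93}. Awadelkarim \emph{et al.} \cite{Awadelkarim24} proved that they reduce the bias to $O(e^{-cL}/N)$, and Del Moral, Gerber and Jasra \cite{DelMoral26} obtained sharper fluctuation bounds under Lyapunov conditions. Both papers study time averages of a single, time-homogeneous particle system. The bias term in Theorem \ref{thLag} is the analogue of theirs; what we add there is a bound for the ensemble that holds for all $M$, $N$ and $L$. Hu and Wager \cite{Hu21} showed that truncated importance weights are minimax optimal for off-policy evaluation with hidden states, which is close in spirit to the case $N=1$ of our first two results. Our lower bound has to deal with adaptively grown genealogies and to identify the dependence on $N$. It uses Le Cam's two-point method \cite{Tsybakov09} and a likelihood recursion familiar from broadcasting on trees \cite{Evans00}. Theorem \ref{thRegen} uses Nummelin's splitting \cite{Nummelin78} in the retrospective form of \cite{Mykland95} (see \cite{Lee14} for another use of regeneration in sequential Monte Carlo). It also uses the principle, taken from \cite{Whiteley16}, that control of the second moment of the weights yields stability. To the best of our knowledge, the lower bound and the regenerative fusion rule are new.

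Section \ref{sBackground} sets out the model and the assumptions. Section \ref{sEnsembles} contains the three theorems and a comparison of the schemes. The example that proves the lower bound is analysed in Section \ref{sExample}, and Section \ref{sDiscussion} discusses the scope of the results. The longer proofs of lemmas are deferred to the appendices.

\section{Background}\label{sBackground}

\subsection{Notation and preliminaries}

\begin{itemize}
\item Functions. The state space $\mX$ is a Borel subset of $\mathbb R^d$. We write $\|f\|_\infty$ for the supremum norm, $\one$ for the unit function and $B_1(\mX)$ for the set of measurable maps $\mX\to[0,1]$. Error bounds for other bounded functions follow by an affine change.
\item Measures and kernels. We write $(f,\mu)=\int f\,d\mu$. For a Markov kernel $\tau$ we put $\tau f(x)=\int f(x')\tau(dx'|x)$, and we define the measure $\tau\mu$ by $(f,\tau\mu)=(\tau f,\mu)$.
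\item Random variables. We write $\|Z\|_q=E[|Z|^q]^{1/q}$. By the inequalities of Burkholder \cite{Burkholder73} and Minkowski, for each $q\ge2$ there is $C_q<\infty$ such that all martingale differences $d_1,\dots,d_n$ satisfy
\begin{equation}\label{eqBurk}
\Big\|\sum_j d_j\Big\|_q^2\le C_q\sum_j\|d_j\|_q^2 .
\end{equation}
\item Constants. The letters $C$ and $c$ denote finite positive numbers that may change between occurrences. They depend only on the constants in the assumptions in force, never on $t$, $M$, $N$, $L$ or $f$.
\end{itemize}

\subsection{State-space models and stability}

The signal is a Markov chain on $\mX$ with initial law $\tau_0$ and kernels $\tau_t$, $t\ge1$. The observation at time $t$ enters through its likelihood $g_t:\mX\to\mathbb R$.

\begin{assumption}\label{asG}
The observations are fixed, and every $g_t$ is bounded and strictly positive.
\end{assumption}

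The predictive measures $\xi_t$, the filters $\pi_t$ and the model evidence $Z_t$ are given by $\pi_0=\tau_0$ and
\[
\xi_t=\tau_t\pi_{t-1},\qquad (f,\pi_t)=\frac{(g_tf,\xi_t)}{(g_t,\xi_t)},\qquad Z_t=\prod_{k=1}^t(g_k,\xi_k).
\]
Define the operators $H_{t,t}f=g_tf$ and $H_{s,t}f=g_s\,\tau_{s+1}H_{s+1,t}f$ for $1\le s<t$, so that $(f,\pi_t)=(H_{s,t}f,\xi_s)/(H_{s,t}\one,\xi_s)$. Time-uniform bounds require some stability of the model, and we use a standard condition \cite{DelMoral04}.

\begin{assumption}\label{asS}
There are $\kappa\ge1$ and $\alpha\in(0,1)$ such that, for all $1\le s\le t$, $x,x'\in\mX$ and $f\in B_1(\mX)$,
\[
H_{s,t}\one(x)\le\kappa H_{s,t}\one(x')
\qquad\text{and}\qquad
\left|\frac{H_{s,t}f(x)}{H_{s,t}\one(x)}-\frac{H_{s,t}f(x')}{H_{s,t}\one(x')}\right|\le\kappa\alpha^{t-s}.
\]
\end{assumption}

\begin{remark}\label{rmMix}
A model is \emph{strongly mixing} with constant $\epsilon\in(0,1)$ if
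\begin{equation}\label{eqMix}
\tau_t(\cdot|x)\ge\epsilon\,\tau_t(\cdot|x')\quad\text{and}\quad g_t(x)\ge\epsilon\, g_t(x')\qquad\text{for all } t\ge1,\ x,x'\in\mX .
\end{equation}
Assumption \ref{asS} then holds with $\kappa=\epsilon^{-2}$ and $\alpha=1-\epsilon^2$. The first inequality is immediate. For the second, note that $H_{s,t}f/H_{s,t}\one=P_{s+1}\cdots P_tf$ for the Markov kernels $P_k(dx'|x)\propto H_{k,t}\one(x')\tau_k(dx'|x)$, and that $P_k(\cdot|x)\ge\epsilon^2P_k(\cdot|x')$.
\end{remark}

None of our statements about estimators changes when each $g_t$ is multiplied by a positive constant. In Lemmas \ref{lmBF}--\ref{lmRegen} and in the proofs of Theorems \ref{thLag} and \ref{thRegen} we therefore \emph{normalise} the likelihoods so that $(g_t,\xi_t)=1$. Then $Z_t=1$ and $(H_{s,t}f,\xi_s)=(f,\pi_t)$. For $f\in B_1(\mX)$ and $\bar f=f-(f,\pi_t)$, Assumption \ref{asS} gives
\begin{equation}\label{eqH}
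\kappa^{-1}\le H_{s,t}\one\le\kappa,\qquad \|H_{s,t}\bar f\|_\infty\le\kappa^2\alpha^{t-s}.
\end{equation}

\subsection{Standard particle filter}

\begin{algorithm}[Bootstrap filter \cite{Gordon93}]\label{alBF}\leavevmode
\begin{enumerate}
\item At time $1$, draw $x_1^1,\dots,x_1^N$ independently from $\xi_1=\tau_1\tau_0$.
\item At time $t\ge2$, independently for each $i\le N$, choose a parent $j$ with probability $w_{t-1}^j$ and draw $x_t^i$ from $\tau_t(\cdot|x_{t-1}^j)$.
\end{enumerate}
Here $\lambda_t=\frac1N\sum_ig_t(x_t^i)$ and $w_t^i=g_t(x_t^i)/(N\lambda_t)$.
\end{algorithm}

We write
\[
\xi_t^N=\frac1N\sum_{i=1}^N\delta_{x_t^i},\qquad \pi_t^N=\sum_{i=1}^Nw_t^i\delta_{x_t^i},\qquad W_{s,t}=\prod_{k=s}^t\lambda_k,
\]
with $\pi_0^N=\tau_0$ and empty products equal to $1$. Thus $\pi_t^N$ is the approximation before resampling. Let $\mF_t$ be generated by all the variables drawn up to time $t$, with $\mF_0$ trivial. Given $\mF_{t-1}$, the particles $x_t^i$ are i.i.d.\ with law $\tau_t\pi_{t-1}^N$. The following estimates are well known (see \cite{DelMoral04} and the references in \cite{Awadelkarim24}).

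\begin{lemma}\label{lmBF}
Under Assumptions \ref{asG} and \ref{asS}, for all $t,N\ge1$ and $f\in B_1(\mX)$,
\[
\|(f,\pi_t^N)-(f,\pi_t)\|_2\le\frac C{\sqrt N},\qquad \big|E[(f,\pi_t^N)]-(f,\pi_t)\big|\le\frac CN .
\]
\end{lemma}

\begin{proof}
A short proof is included in Appendix \ref{apBF}.
\end{proof}

\section{Weighted ensembles of independent particle filters}\label{sEnsembles}

\subsection{Overview}

We run $M$ independent copies of Algorithm \ref{alBF}, distinguished by a superscript $m$, and put $K=MN$. A fusion centre combines their outputs and sends nothing back. For the ensemble, $\mF_t$ includes the variables of all the copies.

The factor $\lambda_k^m$ corrects the bias that filter $m$ incurs by normalising its own weights at time $k$, and it adds a relative variance of order $1/N$. Old factors must therefore be discarded. In Section \ref{ssLag} we discard them after a fixed lag, which leaves a small bias. In Section \ref{ssRegen} we discard them when an ancestral line regenerates, which leaves the unnormalised estimates unbiased. Section \ref{ssLower} shows that the first approach is essentially optimal when the kernels can only be simulated.

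\subsection{Bias and error rates with lagged weights}\label{ssLag}

\begin{definition}
The ensemble approximation with lag $L\ge0$ is
\[
\pi_t^{M\times N,L}=\frac{\sum_{m=1}^MW^m_{s,t}\,\pi_t^{m,N}}{\sum_{m=1}^MW^m_{s,t}},\qquad s=\max\{1,t-L+1\}.
\]
\end{definition}

The choice $L=0$ gives the plain average of \cite{Crisan14}, and $L\ge t$ gives the weighting studied in \cite{Heine17}. Each filter updates its weight in $O(1)$ operations per step. We begin with the moments of a single weighted filter.

\begin{lemma}\label{lmLag}
Let Assumptions \ref{asG} and \ref{asS} hold, with normalised likelihoods. For $1\le s\le t$, $n=t-s+1$ and $f\in B_1(\mX)$,
\begin{gather}
E[W_{s,t}]\ge\kappa^{-1},\qquad E[W_{s,t}^2]\le\kappa^2e^{\kappa n/N},\label{eqW}\\
E\big[W_{s,t}^2(\bar f,\pi_t^N)^2\big]\le\frac{Ce^{\kappa n/N}}N,\qquad
\big|E\big[W_{s,t}(\bar f,\pi_t^N)\big]\big|\le\frac{C\alpha^n}N .\label{eqWf}
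\end{gather}
The last expectation is zero if $s=1$.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{apLag}.
\end{proof}

\begin{theorem}\label{thLag}
Under Assumptions \ref{asG} and \ref{asS}, for all $M,N\ge1$, $L\ge0$ and $f\in B_1(\mX)$,
\[
\sup_{t\ge1}E\Big[\big((f,\pi_t^{M\times N,L})-(f,\pi_t)\big)^2\Big]\le C\Big(\frac{e^{2\kappa L/N}}{MN}+\frac{\alpha^{2L}}{N^2}\Big).
\]
\end{theorem}

\begin{proof}
For $L=0$ this follows from Lemma \ref{lmBF} and independence, so let $L\ge1$. Put $W^m=W^m_{s,t}$ and $e_m=(\bar f,\pi_t^{m,N})$. The error equals $A/B$, where
\[
A=\frac1M\sum_mW^me_m,\qquad B=\frac1M\sum_mW^m .
\]
The pairs $(W^m,e_m)$ are i.i.d. We have $t-s+1\le L$, with equality when $s>1$, so \eqref{eqWf} gives
\begin{equation}\label{eqA}
E[A^2]\le C\Big(\frac{e^{\kappa L/N}}{MN}+\frac{\alpha^{2L}}{N^2}\Big).
\end{equation}
Let $b=E[W^1]\ge1/\kappa$ and $v=E[(W^1)^2]/b^2$, so that $1\le v\le\kappa^4e^{\kappa L/N}$. On the event $\{B\ge b/2\}$ we have $(A/B)^2\le4\kappa^2A^2$.

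On the complementary event we use the bound $(A/B)^2\le\sum_me_m^2$, which holds because $A/B$ is a convex combination of the $e_m$. By symmetry, and since $e_1$ is independent of $W^2,\dots,W^M$,
\[
E\big[(A/B)^2;\,B<b/2\big]\le M\,E[e_1^2]\;\Prob\Big\{\sum_{m\ge2}W^m<Mb/2\Big\}.
\]
Take $u=1/(2bv)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $E[e^{-uW^1}]\le e^{-3/(8v)}$. By Markov's inequality, the last probability is at most
\[
\exp\Big(\frac M{4v}-\frac{3(M-1)}{8v}\Big)=\exp\Big(\frac{3-M}{8v}\Big)\le\frac{Cv^2}{M^2}.
\]
Lemma \ref{lmBF} gives $E[e_1^2]\le C/N$, so this event contributes at most $Cv^2/(MN)$. Together with \eqref{eqA}, this proves the claim.
\end{proof}

\begin{corollary}\label{coLag}
Under Assumptions \ref{asG} and \ref{asS}, let
\[
\gamma=\frac{\kappa}{\log(1/\alpha)}\qquad\text{and}\qquad L=\Big\lceil\frac{N\log M}{2(N+\gamma)\log(1/\alpha)}\Big\rceil .
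\]
Then, for all $M,N\ge1$ and $f\in B_1(\mX)$,
\[
\sup_{t\ge1}E\Big[\big((f,\pi_t^{M\times N,L})-(f,\pi_t)\big)^2\Big]\le\frac CN\,M^{-N/(N+\gamma)} .
\]
\end{corollary}

\begin{proof}
This lag gives $\alpha^{2L}\le M^{-N/(N+\gamma)}$ and $e^{2\kappa L/N}\le e^{2\kappa}M^{\gamma/(N+\gamma)}$.
\end{proof}

\begin{remark}
The choice $L=N$ needs no knowledge of $\kappa$ or $\alpha$. By Theorem \ref{thLag}, it gives an MSE of at most $C/(MN)$ whenever $M\le\alpha^{-2N}$.
\end{remark}

\subsection{Error rate for the regenerative ensemble}\label{ssRegen}

We now suppose that the kernels can be evaluated, in the following sense.

\begin{assumption}\label{asR}
There are $\eta\in(0,1)$, probability measures $\nu_t$ and measurable functions $\chi_t:\mX^2\to[0,1]$, which the filters can evaluate, such that $\chi_t(x,x')\tau_t(dx'|x)=\eta\,\nu_t(dx')$ for all $t\ge2$ and $x\in\mX$.
\end{assumption}

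If \eqref{eqMix} holds and $\tau_t$ has a known density $p_t(x'|x)$, we may fix any $x_*\in\mX$ and take $\eta=\epsilon$, $\nu_t=\tau_t(\cdot|x_*)$ and $\chi_t(x,x')=\epsilon\,p_t(x'|x_*)/p_t(x'|x)$.

\begin{algorithm}[Regenerative fusion]\label{alRegen}
Run $M$ independent copies of Algorithm \ref{alBF}, set $\hat Z_0=1$ and add the following steps at each time $t\ge1$.
\begin{enumerate}
\item \textsf{Labelling.} If $t=1$, put $\sigma_1^{m,i}=1$. If $t\ge2$ and particle $i$ has parent $j$, put $\sigma_t^{m,i}=t$ with probability $\chi_t(x_{t-1}^{m,j},x_t^{m,i})$, using an independent coin, and put $\sigma_t^{m,i}=\sigma_{t-1}^{m,j}$ otherwise.
\item \textsf{Reporting.} For each label $s$ that it holds, filter $m$ reports $R^m_{s,t}(f)$ and $R^m_{s,t}(\one)$, where
\[
R^m_{s,t}(f)=W^m_{s,t}\sum_{i:\,\sigma_t^{m,i}=s}w_t^{m,i}f(x_t^{m,i}).
\]
\item \textsf{Fusion.} The centre computes
\[
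(f,\hat\rho_t)=\sum_{s=1}^t\hat Z_{s-1}\,\frac1M\sum_{m=1}^MR^m_{s,t}(f),\qquad
\hat Z_t=(\one,\hat\rho_t),\qquad (f,\hat\pi_t)=\frac{(f,\hat\rho_t)}{\hat Z_t}.
\]
\end{enumerate}
\end{algorithm}

The label is the last time at which the ancestral line regenerated, and it has no effect on the particles. Each particle stores its label $\sigma$ and the product $W^m_{\sigma,t}$, so each filter performs $O(N)$ operations per step. For the choice of $\chi_t$ above we have $\chi_t\ge\epsilon^2$ almost surely, and hence $\Prob\{t-\sigma_t^{m,i}\ge n\}\le(1-\epsilon^2)^n$. The sum over $s$ then has $O(1+\log K)$ nonzero terms on average.

For the analysis, give particle $(m,i)$ at time $k$ the weight $\hat\omega_k^{m,i}=\hat Z_{\sigma-1}W^m_{\sigma,k-1}$, where $\sigma=\sigma_k^{m,i}$. Then $(f,\hat\rho_k)=K^{-1}\sum_{m,i}\hat\omega_k^{m,i}(g_kf)(x_k^{m,i})$. These weights start from $\hat\omega_1^{m,i}=1$ and obey the linear recursion
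\begin{equation}\label{eqOmega}
\omega_k^{m,i}=
\begin{cases}
z_{k-1}&\text{if }\sigma_k^{m,i}=k,\\
\lambda^m_{k-1}\,\omega_{k-1}^{m,j}&\text{otherwise,}
\end{cases}
\qquad
z_{k-1}=\frac1K\sum_{m',i'}\omega_{k-1}^{m',i'}g_{k-1}(x_{k-1}^{m',i'}),
\end{equation}
where $j$ is the parent of $i$.

We need other solutions of this recursion as well. A \emph{weight system started at time $s$} is a solution of \eqref{eqOmega} for $k>s$ whose initial values $\omega_s^{m,i}$ are nonnegative, bounded and $\mF_s$-measurable, and for which the $K$ pairs $(x_s^{m,i},\omega_s^{m,i})$ are conditionally independent given $\mF_{s-1}$. For such a system and $s\le k\le t$, put
\[
Y_k(f)=\frac1K\sum_{m,i}\omega_k^{m,i}H_{k,t}f(x_k^{m,i}),\qquad
\Omega_{k,q}=\frac1K\sum_{m,i}E\big[(\omega_k^{m,i})^q\big].
\]
Also put $Y_{s-1}(f)=E[Y_s(f)|\mF_{s-1}]$ and $Y_k=Y_k(\one)$.

\begin{lemma}\label{lmRegen}
Let Assumptions \ref{asG}--\ref{asR} hold, with normalised likelihoods. Let $N\ge18\kappa^2/\eta$ and $\psi=e^{-\eta/(2\kappa)}$. For any weight system started at time $s$, any $k>s$ and any bounded $h$,
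\begin{equation}\label{eqMean}
E\Big[\sum_{m,i}\omega_k^{m,i}h(x_k^{m,i})\,\Big|\,\mF_{k-1}\Big]=\sum_{m,j}\omega_{k-1}^{m,j}\,(g_{k-1}\tau_kh)(x_{k-1}^{m,j}).
\end{equation}
In particular $Y_k(f)$, $s-1\le k\le t$, is a martingale for every bounded $f$. Moreover, for $q\in\{2,4\}$ and $s\le k\le t$,
\begin{align}
\|Y_k(f)-Y_{k-1}(f)\|_q^2&\le\frac CK\,\|H_{k,t}f\|_\infty^2\,\Omega_{k,q}^{2/q},\label{eqIncr}\\
\Omega_{k,q}&\le C\big(\psi^{k-s}\Omega_{s,q}+E[Y_{k-1}^q]\big).\label{eqDrift}
\end{align}
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{apRegen}.
\end{proof}

\begin{theorem}\label{thRegen}
Under Assumptions \ref{asG}--\ref{asR}, for all $N\ge18\kappa^2/\eta$, $M\ge1$ and $f\in B_1(\mX)$,
\[
\sup_{t\ge1}E\Big[\big((f,\hat\pi_t)-(f,\pi_t)\big)^2\Big]\le\frac C{MN}.
\]
In addition, $E[\hat Z_t]=Z_t$ and $E[(\hat Z_t/Z_t)^2]\le\big(1+\frac C{MN}\big)^t$ for every $t$.
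\end{theorem}

\begin{proof}
For any weight system, \eqref{eqH}, \eqref{eqIncr} and \eqref{eqDrift} with $q=2$ imply
\begin{equation}\label{eqSecond}
E[Y_k^2]\le\Big(1+\frac CK\Big)E[Y_{k-1}^2]+\frac CK\,\psi^{k-s}\Omega_{s,2},\qquad s\le k\le t.
\end{equation}
Apply this to $\hat\omega$ with $s=1$. Here $Y_0=1$, $Y_t=\hat Z_t$ and $\Omega_{1,2}=1\le E[Y_{k-1}^2]$. Together with the martingale property, this proves both statements about $\hat Z_t$.

For the filter, fix $t$ and let $n=\lceil\sqrt K\rceil\le K$ and $s=\max\{1,t-n+1\}$. Consider the weight system $\omega_k=\hat\omega_k/\hat Z_{s-1}$, started at time $s$. The error equals $Y_t(\bar f)/Y_t$ and is at most $1$ in absolute value. Hence
\begin{equation}\label{eqSplit}
E[(\bar f,\hat\pi_t)^2]\le\frac{4\kappa^2}{\eta^2}E[Y_t(\bar f)^2]+\Prob\Big\{Y_t<\frac\eta{2\kappa}\Big\}.
\end{equation}

\emph{The first term.} If $s=1$ then $\Omega_{s,2}=1$. If $s>1$, Assumption \ref{asS} gives $\lambda^m_{s-1}\le\kappa\, g_{s-1}(x^{m,j}_{s-1})$ for all $j$, so $\omega_s^{m,i}\le\kappa K$ by \eqref{eqOmega}. Identity \eqref{eqMean}, applied to $\hat\omega$ with $h=\one$, shows that $\Omega_{s,1}=1$. Thus $\Omega_{s,2}\le\kappa K$ in both cases. The same identity gives
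\[
Y_{s-1}(f)=(\tau_sH_{s,t}f,\hat\pi_{s-1}),\qquad\text{where }\hat\pi_0=\tau_0 .
\]
In particular $Y_{s-1}\le\kappa$. Iterating \eqref{eqSecond} at most $n\le K$ times, we obtain $E[Y_k^2]\le C$ for $s-1\le k\le t$. Therefore, by \eqref{eqH}, \eqref{eqIncr} and \eqref{eqDrift},
\[
E[Y_t(\bar f)^2]\le E[Y_{s-1}(\bar f)^2]+\frac CK\sum_{k=s}^t\alpha^{2(t-k)}\big(1+\psi^{k-s}\Omega_{s,2}\big).
\]
If $s=1$, then $Y_0(\bar f)=0$ and $\Omega_{1,2}=1$, so the right side is at most $C/K$. If $s>1$, then $t-s=n-1$ and the right side is at most
\[
C\alpha^{2(n-1)}+\frac CK+Cn\max\{\alpha^2,\psi\}^{n-1}\le\frac C{n^2}+\frac CK\le\frac CK .
\]

\emph{The second term.} Let $\omega'$ be the weight system started at time $s$ from the indicators of the events $\{\sigma_s^{m,i}=s\}$, and let $Y'_k$ be its martingale. We have $\omega'_s\le\omega_s$, and \eqref{eqOmega} preserves order, so $Y'_t\le Y_t$. The initial value $Y'_{s-1}$ equals $1$ if $s=1$ and $\eta(H_{s,t}\one,\nu_s)$ otherwise. It is therefore a constant in $[\eta/\kappa,\kappa]$.

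Put $d_k=\|Y'_k-Y'_{s-1}\|_4^2$. Since $\omega'_s\le1$, inequalities \eqref{eqBurk}, \eqref{eqIncr} and \eqref{eqDrift} with $q=4$ give
\[
d_k\le\frac CK\sum_{j=s}^k\big(1+\|Y'_{j-1}\|_4^2\big)\le\frac CK\sum_{j=s}^k(1+d_{j-1}).
\]
By induction $1+d_k\le(1+C/K)^{k-s+1}$, and so $d_t\le Cn/K$. Markov's inequality yields
\[
\Prob\Big\{Y_t<\frac\eta{2\kappa}\Big\}\le\Prob\Big\{|Y'_t-Y'_{s-1}|>\frac\eta{2\kappa}\Big\}\le Cd_t^2\le\frac{Cn^2}{K^2}\le\frac CK .
\]
Substituting both bounds into \eqref{eqSplit} completes the proof.
\end{proof}

\subsection{A lower bound for simulation-based schemes}\label{ssLower}

The bootstrap filter and the lagged weights only need samples from the kernels. We now show that the rate of Theorem \ref{thRegen} cannot be reached with such access.

\begin{definition}\label{defScheme}
A \emph{simulation-based $(M,N)$-scheme} for estimating $(f,\pi_T)$ consists of $M$ workers and a fusion centre. All of them know $\mX$, $T$, $g_1,\dots,g_T$ and $f$, and they may share a random seed.
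\begin{itemize}
\item A worker learns about $\tau_0,\dots,\tau_T$ only through \emph{calls}. A call at time $0$ returns a fresh draw from $\tau_0$. A call at time $t\in\{1,\dots,T\}$ names one of the worker's earlier calls at time $t-1$, with result $x$, and returns a fresh draw from $\tau_t(\cdot|x)$.
\item Each worker makes at most $N$ calls at each time. It makes them in any order, and chooses them by any measurable rule based on the seed and its own earlier results.
\item The centre outputs a measurable function $\hat F$ of the seed and of all calls and results.
\end{itemize}
\end{definition}

\begin{theorem}\label{thLower}
For every $\epsilon\in(0,1)$ there is $\gamma_0>0$ with the following property. For all $M,N\ge1$ there are a horizon $T$, likelihoods $g_1,\dots,g_T$ and a function $f$ on $\mX=\{-1,1\}\times[0,1)$, with $\|f\|_\infty=1$, such that every simulation-based $(M,N)$-scheme satisfies
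\[
E\Big[\big(\hat F-(f,\pi_T)\big)^2\Big]\ge\frac{M^{\gamma_0/N}}{200\,MN}
\]
for some choice of $\tau_0,\dots,\tau_T$ that makes the model strongly mixing with constant $\epsilon$.
\end{theorem}

The proof occupies Section \ref{sExample}. To compare this bound with Corollary \ref{coLag}, define the minimax error
\[
\mR^*(M,N)=\sup_{\mX,\,T,\,g_{1:T},\,f}\ \inf_{\text{schemes}}\ \sup_{\tau_{0:T}}\ E\Big[\big(\hat F-(f,\pi_T)\big)^2\Big],
\]
where $\|f\|_\infty\le1$ and the models satisfy \eqref{eqMix} with a given $\epsilon$.

\begin{corollary}\label{coMinimax}
There are positive constants $c,C,\gamma_0,\gamma$, depending only on $\epsilon$, such that
\[
\frac cN\,M^{-N/(N+\gamma_0)}\le\mR^*(M,N)\le\frac CN\,M^{-N/(N+\gamma)}\qquad\text{for all }M,N\ge1 .
\]
Hence, along any sequence of pairs $(M,N)$, we have $\mR^*(M,N)=O\big(\frac1{MN}\big)$ if, and only if, $\log M=O(N)$.
\end{corollary}

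\begin{proof}
The lower bound follows from Theorem \ref{thLower}, because $\gamma_0/N\ge\gamma_0/(N+\gamma_0)$. The lagged ensemble is a simulation-based $(M,N)$-scheme, so the upper bound follows from Remark \ref{rmMix} and Corollary \ref{coLag}.
\end{proof}

\subsection{Comparison via time--error indices}

The time--error index of \cite{Crisan14} is the product of the running time per step and the MSE rate. As in that paper, we take the running time to be of order $N$ and leave out the cost of combining the $M$ outputs. The table lists the time-uniform indices up to constants. Its last column shows the order of $N$ at which $K=MN$ particles reach the centralised rate $1/K$.

\begin{center}
\begin{tabular}{lcc}
\hline
Scheme & Index & Particles per filter\\
\hline
Plain average \cite{Crisan14} & $M^{-1}+N^{-1}$ & $\sqrt K$\\
Lagged weights (Corollary \ref{coLag}) & $M^{-N/(N+\gamma)}$ & $\log K$\\
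Any simulation-based scheme (Theorem \ref{thLower}) & at least $M^{-N/(N+\gamma_0)}$ & at least $\log K$\\
Regenerative fusion (Theorem \ref{thRegen}) & $M^{-1}$ & $1$\\
\hline
\end{tabular}
\end{center}

\section{Example: a model with two hidden bits}\label{sExample}

\subsection{State-space model}

Fix $r\in(0,1/2]$ with $\big(\frac{1-r}{1+r}\big)^2\ge\epsilon$, and put
\[
\ell=N\lceil48/r^2\rceil,\qquad n=N\ell,\qquad \beta=\frac{r^{\ell-1}}{2n^2},\qquad \delta=\beta r^{\ell-1}.
\]
The model also depends on an integer $J\ge1$, a number $\zeta\in(0,1]$ and an unknown sign $\theta\in\{-1,1\}$. The horizon is $T=J\ell+1$. For $1\le b\le J$, \emph{block} $b$ consists of the times $(b-1)\ell+k$ with \emph{positions} $k=1,\dots,\ell$.

For now the state is a triple of signs $(a,u,v)$, which we call the \emph{symbol}, the \emph{key} and the \emph{message}. Let $\sS(\mu)$ be the law on $\{-1,1\}$ with mean $\mu$. Given the previous state $(a,u,v)$, we first draw $u'$, and then draw $v'$ and $a'$ conditionally independently, as follows.
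\begin{center}
\begin{tabular}{lccc}
\hline
Time & $u'$ & $v'$ & $a'$\\
\hline
$0$ & $\sS(0)$ & $\sS(\theta\zeta)$ & $\sS(0)$\\
position $1$ of a block & $\sS(0)$ & $\sS(rvu')$ & $\sS(\beta r^{\ell-1}u')$\\
position $k\ge2$ of a block & $\sS(ru)$ & $\sS(rv)$ & $\sS(\beta r^{\ell-k}u')$\\
$T$ & $\sS(0)$ & $\sS(0)$ & $\sS(\beta v)$\\
\hline
\end{tabular}
\end{center}
The likelihoods are $g_t=1+ra$ for $t<T$ and $g_T=\one$, and the test function is $f=a$. Each transition probability depends on the previous state through at most two factors, each lying in $[\frac{1-r}2,\frac{1+r}2]$. Hence \eqref{eqMix} holds.

The idea of the construction is as follows. In each block the message is multiplied by a fresh key, and every symbol that descends from this key within the block has the same correlation $\delta$ with it. The likelihoods favour positive symbols at all $\ell$ positions, so the optimal filter retains a fraction of order $\ell\delta$ of the message. A worker sees at most $N\ell$ nearly fair symbols in the block, and it retains a fraction of order $\sqrt{N\ell}\,\delta$ at most. Since $\ell$ is a large multiple of $N$, the worker loses a constant factor in every block. The next two lemmas make this precise.

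\subsection{The optimal filter and the information of one worker}

Let $D=\beta r^{J\ell}\delta^J=r^{(J-1)\ell+1}\delta^{J+1}$.

\begin{lemma}\label{lmSignal}
We have $(f,\pi_T)=\theta\zeta\Delta$, where $\Delta\ge D\,(r\ell/2)^J$ does not depend on $\theta$ or $\zeta$.
\end{lemma}

\begin{proof}
By definition, $(f,\pi_T)=E[a_T\prod_{t=1}^{T-1}(1+ra_t)]/E[\prod_{t=1}^{T-1}(1+ra_t)]$. Given all the keys, the symbols $a_1,\dots,a_T$ are independent, and $a_T$ has mean $\theta\zeta\beta r^{J\ell}\prod_bu_{(b-1)\ell+1}$. The key sequences of the $J$ blocks are i.i.d. Therefore $(f,\pi_T)=\theta\zeta\Delta$ with
\[
\Delta=\beta r^{J\ell}\Big(\frac{E[u_1G]}{E[G]}\Big)^J,\qquad G=\prod_{k=1}^\ell\big(1+\beta r^{\ell-k+1}u_k\big).
\]
The signs $u_1,u_1u_2,\dots,u_{\ell-1}u_\ell$ are independent and have nonnegative means, so every monomial in $u_1,\dots,u_\ell$ has nonnegative mean. Keeping only the linear terms of $G$, we obtain $E[u_1G]\ge\sum_k\beta r^{\ell-k+1}r^{k-1}=r\ell\delta$. Finally, $0<G\le e^{\beta\ell}\le2$.
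\end{proof}

The affinity of two laws $P$ and $P'$ on a finite set is $\mathcal A(P,P')=\sum\sqrt{PP'}$.

\begin{lemma}\label{lmInfo}
Suppose that a worker follows a deterministic rule and sees only the symbols of the states that it generates. Let $P_+$ and $P_-$ be the laws of its record of calls and symbols for $\theta=1$ and $\theta=-1$. Then
\[
\mathcal A(P_+,P_-)\ge1-\zeta^2I,\qquad\text{where } I=6N(6n)^JD^2 .
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{apInfo}.
\end{proof}

\subsection{Proof of Theorem \ref{thLower}}

We use the two-point method in the following form. Suppose that the target equals $\theta d$ and that the two laws $P_\pm$ of the data have affinity at least $1/2$. The Cauchy--Schwarz inequality gives $\sum\min\{P_+,P_-\}\ge\mathcal A(P_+,P_-)^2/2\ge1/8$. Since $(\hat F-d)^2+(\hat F+d)^2\ge2d^2$, every estimator satisfies
\begin{equation}\label{eqLeCam}
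\frac12\sum_{\theta=\pm1}E_\theta\big[(\hat F-\theta d)^2\big]\ge\frac{d^2}8 .
\end{equation}

\emph{Choice of $J$.} Because $\ell/N$ depends only on $r$, there is $c_1=c_1(r)>0$ with $(\beta r^\ell\delta)^2\ge e^{-c_1N}$ for all $N$. Hence $I\ge D^2\ge e^{-c_1NJ}$ whenever $J\ge1$. Put
\[
J=\Big\lfloor\frac{\log M}{c_1N}\Big\rfloor,\qquad\gamma_0=\frac{\log2}{c_1},\qquad\text{so that}\quad M^{\gamma_0/N}\le2^{J+1}.
\]

If $J=0$ we use a simpler model. Take $T=1$, $g_1=\one$ and $\tau_0$ uniform on $\mX$, and let $f$ be the first coordinate. Let $\tau_1(\cdot|x)$ be the product of $\sS(\theta d)$ and the uniform law on $[0,1)$, where $d^2=1/(2MN)$. The data are a function of $MN$ independent signs and of variables whose law does not involve $\theta$. The two laws of these signs have affinity $(1-d^2)^{MN/2}\ge1/2$. So \eqref{eqLeCam} gives an MSE of at least $1/(16MN)$ for one value of $\theta$, which suffices. From now on $J\ge1$.

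\emph{Schemes that see only symbols.} We have $MI\ge1$, so we may take $\zeta^2=1/(2MI)$. Given the seed, the workers follow deterministic rules and their records are independent. By Lemma \ref{lmInfo}, the joint laws of the records have affinity at least $(1-\frac1{2M})^M\ge\frac12$. By \eqref{eqLeCam} and Lemma \ref{lmSignal}, the MSE averaged over $\theta$ is at least
\begin{equation}\label{eqRisk}
\frac{\zeta^2\Delta^2}8\ge\frac1{96MN}\Big(\frac{r^2\ell}{24N}\Big)^J\ge\frac{2^J}{96MN}\ge\frac{M^{\gamma_0/N}}{192MN}.
\end{equation}

\emph{Schemes that see the states.} It remains to hide the key and the message. Divide $[0,1)$ into $4Q$ equal intervals, and let $\phi$ assign a pair $(u,v)$ to each interval, using each pair $Q$ times. Define a model on $\mX$ as follows. From the state $(a,y)$, read $(u,v)=\phi(y)$, draw $(a',u',v')$ from the table, draw $y'$ uniformly from $\phi^{-1}(u',v')$ and move to $(a',y')$. The initial state is generated likewise. For every $\phi$, this model satisfies \eqref{eqMix} and has $(f,\pi_T)=\theta\zeta\Delta$.

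Choose $\phi$ uniformly at random and run the workers one after another. There are at most $R=MN(T+1)$ calls. Condition on the seed, on the earlier calls with their hidden bits, and on the next triple $(a',u',v')$. Then $\phi$ is uniform among the assignments that agree with the intervals visited so far. So $y'$ falls in a visited interval with probability at most $R/Q$, and otherwise it is uniform on the unvisited intervals. An independent uniform variable on $[0,1)$ has the same two properties, so the two can be coupled to agree with probability at least $1-R/Q$.

Outside an event of probability $R^2/Q$, the run therefore coincides with one in which the second coordinates are i.i.d.\ uniform variables that carry no information. In that run they can be included in the seed, and \eqref{eqRisk} applies. We may assume $|\hat F|\le1$, since truncation does not increase the error. The MSE averaged over $\theta$ and $\phi$ is then at least $M^{\gamma_0/N}/(192MN)-4R^2/Q$. For large $Q$, some pair $(\theta,\phi)$ satisfies the stated bound. \qed

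\section{Discussion}\label{sDiscussion}

The requirement $N\ge M$ that follows from \eqref{eqSource} is due to the plain average, and independent filters can do much better. When the kernels can only be simulated, a number of particles per filter of order $\log M$ is necessary and sufficient for the centralised rate to hold uniformly over time. Standard bootstrap filters with one scalar weight each reach this threshold. When a minorisation can be evaluated, a constant number of particles per filter is enough for any number of filters. The two kinds of access to the model thus lead to different limits on parallelisation.

The results have some limitations. The constants $\gamma_0$ and $\gamma$ in Corollary \ref{coMinimax} do not match, and we have not tried to optimise them. Assumption \ref{asS} is stronger than the hypotheses of \cite{Crisan14}, and it typically requires a compact state space. It serves to make the bounds uniform over time; for a fixed horizon, the rate $1/(MN)$ is already known under Assumption \ref{asG} alone \cite{Heine17}. Lyapunov conditions such as those in \cite{DelMoral26} may allow it to be relaxed. Finally, the lower bound concerns the worst case over models, with a hard limit on the number of calls. It does not apply to algorithms whose cost is bounded only in expectation.

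\appendix

\section{Proof of Lemma \ref{lmBF}}\label{apBF}

Let $\mu_k=\tau_k\pi_{k-1}^N$ and $\Psi_k(\mu)=(H_{k,t}f,\mu)/(H_{k,t}\one,\mu)$. Then $\Psi_1(\mu_1)=(f,\pi_t)$, $\Psi_t(\xi_t^N)=(f,\pi_t^N)$ and $\Psi_k(\mu_k)=\Psi_{k-1}(\xi_{k-1}^N)$ for $k\ge2$. The error is therefore $\sum_{k=1}^tD_k$, where
\[
D_k=\Psi_k(\xi_k^N)-\Psi_k(\mu_k)=\frac{(u,\xi_k^N)}{(v,\xi_k^N)},\qquad
v=\frac{H_{k,t}\one}{(H_{k,t}\one,\mu_k)},\qquad
u=v\Big(\frac{H_{k,t}f}{H_{k,t}\one}-\Psi_k(\mu_k)\Big).
\]
The functions $u$ and $v$ are $\mF_{k-1}$-measurable. They satisfy $(u,\mu_k)=0$, $(v,\mu_k)=1$, $\kappa^{-1}\le v\le\kappa$ and $|u|\le\kappa^2\alpha^{t-k}$. Since the particles are conditionally i.i.d.\ with law $\mu_k$, we get $\|D_k\|_2\le\kappa^3\alpha^{t-k}/\sqrt N$. Moreover $E[D_k(v,\xi_k^N)]=0$, so the Cauchy--Schwarz inequality gives
\[
|E[D_k]|=\big|E\big[D_k\big(1-(v,\xi_k^N)\big)\big]\big|\le\kappa^4\alpha^{t-k}/N .
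\]
Summing over $k$ proves both bounds. \qed

\section{Proof of Lemma \ref{lmLag}}\label{apLag}

For bounded $h$, let $X_{s-1}(h)=(\tau_sH_{s,t}h,\pi_{s-1}^N)$ and $X_k(h)=W_{s,k-1}(H_{k,t}h,\xi_k^N)$ for $s\le k\le t$. For $k\ge2$,
\[
E[(H_{k,t}h,\xi_k^N)|\mF_{k-1}]=(\tau_kH_{k,t}h,\pi_{k-1}^N)=\frac{(H_{k-1,t}h,\xi_{k-1}^N)}{\lambda_{k-1}} .
\]
So $X_k(h)$ is a martingale, and its last value is $X_t(h)=W_{s,t}(h,\pi_t^N)$. By conditional independence,
\begin{equation}\label{eqXincr}
E\big[(X_k(h)-X_{k-1}(h))^2\,\big|\,\mF_{k-1}\big]\le\frac{W_{s,k-1}^2}N\big((H_{k,t}h)^2,\tau_k\pi_{k-1}^N\big).
\end{equation}
For $h=\one$, Assumption \ref{asS} bounds the right side by $\kappa X_{k-1}(\one)^2/N$. Since $\kappa^{-1}\le X_{s-1}(\one)\le\kappa$, this proves \eqref{eqW}.

The function $\varphi=\tau_sH_{s,t}\bar f$ satisfies $(\varphi,\pi_{s-1})=0$ and $\|\varphi\|_\infty\le\kappa^2\alpha^{n-1}$. If $s=1$, then $X_0(\bar f)=0$. If $s>1$, Lemma \ref{lmBF} at time $s-1$ gives $|E[X_{s-1}(\bar f)]|\le C\alpha^n/N$ and $E[X_{s-1}(\bar f)^2]\le C/N$. The claims about the mean follow from the martingale property. Finally, \eqref{eqXincr}, \eqref{eqH} and \eqref{eqW} yield
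\[
E[X_t(\bar f)^2]\le\frac CN+\frac{\kappa^6e^{\kappa n/N}}N\sum_{k=s}^t\alpha^{2(t-k)}\le\frac{Ce^{\kappa n/N}}N ,
\]
which completes the proof. \qed

\section{Proof of Lemma \ref{lmRegen}}\label{apRegen}

Let $k>s$. Given $\mF_{k-1}$, the $K$ pairs $(x_k^{m,i},\omega_k^{m,i})$ are independent, and they are identically distributed within each filter. A child of $x$ lands in $dx'$ with label $k$ with probability $\eta\nu_k(dx')$. It lands there with an inherited label with probability $\tau_k(dx'|x)-\eta\nu_k(dx')$. Hence, for $q\ge1$ and bounded $h$,
\begin{multline}\label{eqCond}
E\big[(\omega_k^{m,i})^qh(x_k^{m,i})\,\big|\,\mF_{k-1}\big]
=z_{k-1}^q\,\eta(h,\nu_k)\\
+\frac{(\lambda^m_{k-1})^{q-1}}N\sum_j(\omega_{k-1}^{m,j})^q\,g_{k-1}(x_{k-1}^{m,j})\big[\tau_kh(x_{k-1}^{m,j})-\eta(h,\nu_k)\big].
\end{multline}
Take $q=1$ and sum over $m$ and $i$. The terms involving $\nu_k$ cancel by the definition of $z_{k-1}$, which proves \eqref{eqMean}. The choice $h=H_{k,t}f$ gives the martingale property.

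For $s\le k\le t$, the increment $Y_k(f)-Y_{k-1}(f)$ is an average of $K$ terms that are centred and independent given $\mF_{k-1}$. The term $(m,i)$ has $L_q$ norm at most $2\|H_{k,t}f\|_\infty\|\omega_k^{m,i}\|_q$. So \eqref{eqIncr} follows from \eqref{eqBurk} and Jensen's inequality.

Inequality \eqref{eqDrift} is trivial for $k=s$. For $k>s$, write $h_k=H_{k,t}\one$ and
\[
U_k^m=(h_k,\xi_k^{m,N})^{q-1}\,\frac1N\sum_i(\omega_k^{m,i})^qh_k(x_k^{m,i}).
\]
The conditional mean of $h_k(x_k^{m,i})$ is $\bar h=(h_{k-1},\xi_{k-1}^{m,N})/\lambda^m_{k-1}$. It satisfies $\bar h\le\kappa$ and $h_k\le\kappa\bar h$.

Expand $U_k^m$ as $N^{-q}$ times a sum over indices $i_1,\dots,i_q$, where $i_1$ carries the weight. Take conditional expectations and sum over $i_q,\dots,i_2$ in turn. An index that differs from all the preceding ones has at most $N$ values and contributes the factor $\bar h$. An index that repeats a preceding one has at most $3$ values and contributes at most $\kappa\bar h$. Thus
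\[
E[U_k^m|\mF_{k-1}]\le\Big(1+\frac{3\kappa}N\Big)^3\,\bar h^{q-1}\,E\big[(\omega_k^{m,1})^qh_k(x_k^{m,1})\,\big|\,\mF_{k-1}\big].
\]
By Assumption \ref{asS}, $(h_k,\nu_k)\ge\tau_kh_k/\kappa$, so $g_{k-1}[\tau_kh_k-\eta(h_k,\nu_k)]\le(1-\eta/\kappa)h_{k-1}$. We insert this into \eqref{eqCond}. The powers of $\lambda^m_{k-1}$ cancel, and we obtain
\[
E[U_k^m|\mF_{k-1}]\le e^{9\kappa/N}\Big(\kappa^qz_{k-1}^q+\big(1-\tfrac\eta\kappa\big)U_{k-1}^m\Big)\le CY_{k-1}^q+\psi\,U_{k-1}^m .
\]
The last step uses $9\kappa/N\le\eta/(2\kappa)$ and $z_{k-1}\le\kappa Y_{k-1}$, which holds because $h_{k-1}\ge g_{k-1}/\kappa$.

Now take expectations, average over $m$ and iterate. The sequence $E[Y_k^q]$ is nondecreasing because $Y_k$ is a martingale. By \eqref{eqH}, $M^{-1}\sum_mE[U_k^m]$ lies between $\kappa^{-q}\Omega_{k,q}$ and $\kappa^q\Omega_{k,q}$. This gives \eqref{eqDrift}. \qed

\section{Proof of Lemma \ref{lmInfo}}\label{apInfo}

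A record determines a forest whose nodes are the calls, each attached to the call that it names. Since the rule is deterministic, the probability $P_\theta$ of a possible record is the probability that the Markov chain indexed by this fixed forest shows the recorded symbols.

A positive function $F$ on $\{-1,1\}$ is proportional to $1+zv$ for a unique $z\in(-1,1)$, which we call its \emph{tilt}. We use three facts.
\begin{itemize}
\item[(T1)] A product of functions with tilts $z$ and $z'$ has tilt $(z+z')/(1+zz')$, whose modulus is at most $|z|+|z'|$.
\item[(T2)] If $F$ has tilt $z$, then $v\mapsto(F,\sS(\mu v))$ has tilt $\mu z$.
\item[(T3)] Let $s,s_1,s_2,\dots$ be random signs with $E[s_j|s]=\mu_js$, and let $\sum_j|b_j|\le h\le1/2$. Then the tilt of $s\mapsto E[\prod_j(1+b_js_j)|s]$ is within $2h^2$ of $\Sigma=\sum_jb_j\mu_j$.
\end{itemize}
The first two are elementary. For (T3), the terms of degree at least two in the product have total modulus at most $e^h-1-h\le h^2$. So the function equals $(1+e_0)+(\Sigma+e_1)s$ with $|e_0|,|e_1|\le h^2$. Its tilt differs from $\Sigma$ by at most $(h^2+h^3)/(1-h^2)\le2h^2$.

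Let $z$ be the tilt of $\theta\mapsto P_\theta(\text{record})$, and let $\bar E$ denote expectation under $(P_++P_-)/2$. Then $\mathcal A(P_+,P_-)=\bar E[\sqrt{1-z^2}]\ge1-\bar E[z^2]$. It suffices to show that $E_\theta[z^2]\le\zeta^2I$ for both values of $\theta$.

\emph{Step 1: factorisation over blocks.} Fix a record, and let $\mC_b$ be the set of nodes at position $1$ of block $b$. For $c\in\mC_b$, split the symbols of $c$ and its descendants into those inside block $b$ and those after it. Given $(u_c,v_c)$ the two families are independent. The law of the first depends only on $u_c$, and that of the second only on $v_c$. Let $p_c$ and $q_c$ be the tilts of their probabilities as functions of $u_c$ and $v_c$, respectively.

If the parent of $c$ has message $v$, then $u_c$ and $v_c$ have mean zero and $E[u_cv_c]=rv$. Thus
\[
E[(1+p_cu_c)(1+q_cv_c)]=1+rp_cq_cv ,
\]
so the probability of all the symbols in the subtree of $c$ has tilt $rp_cq_c$ as a function of $v$. Applying (T1) and (T2) along the forest gives
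\[
|z|\le\zeta r\sum_{c\in\mC_1}|p_cq_c|,\qquad
\sum_{c\in\mC_b}|q_c|\le r^\ell\sum_{c\in\mC_{b+1}}|p_cq_c|\quad(b<J).
\]
Put $A_b^2=\sum_{c\in\mC_b}p_c^2$ for $b\le J$, and $A_{J+1}^2=\sum_{c\in\mC_J}q_c^2$. We use $|p_c|\le A_b$ in the blocks $b<J$ and the Cauchy--Schwarz inequality in block $J$. This yields
\begin{equation}\label{eqTilt}
|z|\le\zeta\,r^{(J-1)\ell+1}\prod_{b=1}^{J+1}A_b .
\end{equation}

\emph{Step 2: linearisation.} For $c\in\mC_b$, let $S_c$ be the sum of the symbols of $c$ and its descendants inside block $b$, and let $n_c$ be their number. For $c\in\mC_J$, let $S'_c$ be the sum of the symbols of its descendants at time $T$. Put
\[
V_b=\sum_{c\in\mC_b}S_c^2\quad(b\le J),\qquad V_{J+1}=\sum_{c\in\mC_J}(S'_c)^2 .
\]
A node $j$ at position $k$ in the subtree of $c$ contributes the factor $1+\beta r^{\ell-k}a_ju_j$ to the probability that defines $p_c$, and $E[u_j|u_c]=r^{k-1}u_c$. By (T3), $|p_c-\delta S_c|\le2\beta^2n_c^2$. Since $\sum_{c\in\mC_b}n_c\le n$, these errors add up to at most $2\beta^2n^2=\delta$.

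Similarly, a node $j$ at time $T$ below $c\in\mC_J$ contributes the factor $1+\beta a_jv$, where $v$ is the message of its parent and $E[v|v_c]=r^{\ell-1}v_c$. So (T3) gives $\sum_{c\in\mC_J}|q_c-\delta S'_c|\le2\beta^2N^2\le\delta$. Hence $A_b\le\delta(\sqrt{V_b}+1)$ for all $b\le J+1$, and \eqref{eqTilt} implies
\begin{equation}\label{eqZ2}
z^2\le\zeta^2D^2\,2^{J+1}\prod_{b=1}^{J+1}(1+V_b).
\end{equation}

\emph{Step 3: a supermartingale.} We follow the quantities $V_b$ as the worker makes its calls. Let $k_b$ be the number of calls still available in block $b$, which is initially $n$. Let $k_{J+1}$ be the number still available at time $T$, which is initially $N$.

Calls at time $0$ change none of these quantities. Any other call lowers exactly one $k_b$ by $1$ and adds its symbol to exactly one of the sums that make up the corresponding $V_b$, where a new sum starts from $0$. That sum has modulus at most $n$. Under either $P_\theta$, the conditional mean of the new symbol given the past has modulus at most $\beta$. So $V_b$ increases by at most $1+2\beta n\le2$ in conditional mean, and
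\[
\prod_{b=1}^{J+1}(1+V_b+2k_b)
\]
is a supermartingale. The number of calls is bounded, so at the end of the run
\[
E_\theta\Big[\prod_{b=1}^{J+1}(1+V_b)\Big]\le(1+2n)^J(1+2N)\le3N(3n)^J .
\]
Together with \eqref{eqZ2}, this gives $E_\theta[z^2]\le\zeta^2D^2\,6N(6n)^J=\zeta^2I$. \qed

\begin{thebibliography}{99}

\bibitem{Awadelkarim24} E.~Awadelkarim, M.~Caffarel, P.~Del Moral and A.~Jasra. On the particle approximation of lagged Feynman--Kac formulae. arXiv:2407.15494, 2024.

\bibitem{Bolic05} M.~Boli\'c, P.~M. Djuri\'c and S.~Hong. Resampling algorithms and architectures for distributed particle filters. \emph{IEEE Transactions on Signal Processing}, 53, 2005.

\bibitem{Burkholder73} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1, 1973.

\bibitem{Crisan14} D.~Crisan, J.~M\'iguez and G.~R\'ios. A simple scheme for the parallelisation of particle filters and its application to the tracking of complex stochastic systems. arXiv:1407.8071, 2014. See also: On the performance of parallelisation schemes for particle filtering, \emph{EURASIP Journal on Advances in Signal Processing}, 2018.

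\bibitem{DelMoral04} P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{DelMoral26} P.~Del Moral, M.~Gerber and A.~Jasra. A Lyapunov approach to lagged Feynman--Kac particle models. arXiv:2612.36287, 2026.

\bibitem{Evans00} W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability}, 10, 2000.

\bibitem{Gordon93} N.~Gordon, D.~Salmond and A.~F.~M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proceedings F}, 140, 1993.

\bibitem{Heine17} K.~Heine and N.~Whiteley. Fluctuations, stability and instability of a distributed particle filter with local exchange. \emph{Stochastic Processes and their Applications}, 127, 2017. arXiv:1505.02390.

\bibitem{Hu21} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51, 2023. arXiv:2110.12343.

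\bibitem{Jacob20} P.~E. Jacob, F.~Lindsten and T.~B. Sch\"on. Smoothing with couplings of conditional particle filters. \emph{Journal of the American Statistical Association}, 115, 2020.

\bibitem{Jasra20} A.~Jasra, K.~Law and F.~Yu. Unbiased filtering of a class of partially observed diffusions. arXiv:2002.03747, 2020.

\bibitem{Lee14} A.~Lee, A.~Doucet and K.~{\L}atuszy\'nski. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

\bibitem{Mykland95} P.~Mykland, L.~Tierney and B.~Yu. Regeneration in Markov chain samplers. \emph{Journal of the American Statistical Association}, 90, 1995.

\bibitem{Nummelin78} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43, 1978.

\bibitem{Sen19} D.~Sen. Particle filter efficiency under limited communication. arXiv:1904.09623, 2019.

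\bibitem{Tsybakov09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Umrigar93} C.~J. Umrigar, M.~P. Nightingale and K.~J. Runge. A diffusion Monte Carlo algorithm with very small time-step errors. \emph{Journal of Chemical Physics}, 99, 1993.

\bibitem{Verge15} C.~Verg\'e, C.~Dubarry, P.~Del Moral and E.~Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. \emph{Statistics and Computing}, 25, 2015. arXiv:1306.3911.

\bibitem{Whiteley16} N.~Whiteley, A.~Lee and K.~Heine. On the role of interaction in sequential Monte Carlo algorithms. \emph{Bernoulli}, 22, 2016. arXiv:1309.2918.

\end{thebibliography}

\end{document}
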